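# Tight Bounds for Training-Free Multi-LLM Routing with Drifting Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

A training-free router for budgeted multi-LLM serving estimates scores and costs from nearest neighbors in a historical dataset, optimizes routing weights once, and then routes without state. For estimates of relative error $\delta$, Wu and Silwal state a guarantee whose error term is linear in $\delta$. Their analysis holds the estimates fixed, but estimates move when the dataset is updated.

We study $M$ LLMs, random arrival order, estimates that stay $\delta$-accurate while changing over time, and routers that are stateless between at most $r$ optimizations. For bounded scores and costs and large query volume, we determine the optimal worst-case loss per query up to absolute constants, for all $M\ge2$, $r\ge1$ and $0<\delta\le1/8$. With one optimization it is $\Theta(\min\{1,\sqrt{\delta\ln M}\})$, and a single dataset update forces this loss. When $\delta\ln M\le 1$, the loss with $r$ optimizations is $\Theta((\delta\ln M)^{1-2^{-r}})$ until it reaches order $\delta\ln M$. Further optimizations help only logarithmically. For fixed $\delta$ and $r=M^{o(1)}$, the worst-case competitive ratio tends to zero as $M$ grows.

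## 1 Introduction

A provider that serves several Large Language Models (LLMs) under token budgets must decide quickly where each query goes. Wu and Silwal [1] propose a very light architecture for this task. Nearest neighbor search over a historical dataset $D$ estimates each query's score and cost on every LLM. One optimization over the first $\epsilon$ fraction of the queries produces a weight per LLM. Each later query is routed using only its own estimates and these weights. Assuming that nearby queries have features within a factor $1\pm O(\delta)$, they state a competitive ratio of $1-O(\epsilon+\delta)$ at high volume.

They present two advantages of this design: it optimizes only once, and $D$ can be updated without retraining. Their analysis does not cover using both together, because it treats each estimate as a fixed number attached to a query. Inserting records changes the neighbors. The weights are then learned from one set of estimates and applied to another, although both sets are $\delta$-accurate.

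We show that the linear dependence on $\delta$ cannot be extended to this setting by any stateless rule. The reason is that a rule that reliably picks good LLMs must react to small changes in its estimates. An update to $D$ can shift many estimates in the same direction, so some budgets run out while others go unused. Smoothing the rule reduces this imbalance but lowers the quality of its choices.

The natural remedy is to optimize again, and we determine how much this helps. Our contributions, for bounded scores and costs at large volume, are as follows.

1. With **one optimization**, the optimal loss per query is $\Theta(\min\{1,\sqrt{\delta\ln M}\})$. The lower bound uses identical known costs, exact nearest neighbors and one batch of insertions.
2. We give the **optimal loss for every number $r$ of optimizations**, up to absolute constants. The lower bound allows the router to monitor all traffic and choose when to re-optimize.
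3. **Restoring a loss of $O(\delta)$ takes polynomially many optimizations in $M$**, for small $\delta$. With $M^{o(1)}$ optimizations and fixed $\delta$, the competitive ratio tends to zero.
4. A **matching algorithm** keeps the architecture of [1]. It uses one weight per LLM and a softmax whose temperature never decreases.

### 1.1 Background and Formal Problem Setup

**Routing with Dual Prices.** Learning prices from a random prefix goes back to Devanur and Hayes [2]; see also [3]. Jiang, Li and Zhang [4] show that a static policy tuned to an inaccurate prior can have linear regret even when the total error is sublinear. Updating prices after every arrival gives regret bounds linear in the error [4, 5]. Epasto et al. [6] determine the tradeoff between accuracy and smoothness for a single unconstrained choice. To our knowledge, no earlier work gives the optimal loss for a limited number of optimizations under pointwise estimation error. Appendix B gives a fuller comparison.

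**Problem Definition.** There are $M\ge2$ LLMs and a set $Q$ of $n$ queries arriving in uniformly random order. Query $j$ has score $d_{ij}\in[0,1]$ and cost $g_{ij}\ge0$ on LLM $i$. We choose the cost unit of each LLM so that its budget is $n$, and let $G\ge1$ bound all costs in these units.

A routed query is served if its true cost fits the remaining budget. Otherwise it waits and scores zero. Option $0$ queues a query directly, with score and cost zero. We write $C_{opt}$ for the best total score of an offline assignment and $C_{alg}$ for the router's total score.

Fix $0<\delta\le1/8$. An estimate $\hat q=(\hat d,\hat g)$ of query $j$ is *$\delta$-accurate* if, for every $i$,
$$e^{-\delta}d_{ij}\le\hat d_i\le\min\{1,e^\delta d_{ij}\},\qquad e^{-\delta}g_{ij}\le\hat g_i\le e^\delta g_{ij}.$$
Up to the constant in $O(\delta)$, this is what Assumption 1 and the neighbor condition of Lemma 2 in [1] provide.

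An *instance* consists of $Q$ and a $\delta$-accurate estimate for each query and each position at which it could arrive. These are fixed before the order is drawn. A *refresh* is a position at which the estimates change. An instance is *uniform* if all costs equal $M$ and are estimated exactly, so each LLM has room for $n/M$ queries.

**Definition 1.** A *rule* maps the position and estimate of the current query to a distribution on $\{0,\dots,M\}$. An *$r$-optimization router* knows $n$, $M$ and $\delta$, starts with any rule, and replaces it at most $r$ times between arrivals. The replacement times and the new rules may depend on random bits and on the entire past, including true features and remaining budgets.

The algorithm of [1] is a $1$-optimization router. **We ask how small an $r$-optimization router can make the worst-case loss per query, $(C_{opt}-\mathbb E C_{alg})/n$.**

## 2 Methodology

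We first describe the queries used in the lower bound (Section 2.1), and then the router that matches it (Section 2.2).

### 2.1 Hard Queries and Refreshes

Put $L=\ln M$, $A=\delta L$ and $\sigma(y)=1/(1+e^{-y})$. For $\theta>0$, define
$$\Delta_\theta=\min\{1,A/\theta\},\qquad \psi_\theta(y)=\tfrac12\bigl(1+\Delta_\theta\,\sigma(y/L)\bigr).$$
A *$\theta$-query* has scores $d_i=\psi_\theta(Y_i)$, where $Y_1,\dots,Y_M$ are independent with distribution function $\sigma$. Under a *shift* $s\in[0,\theta]^M$, its estimated scores are $\psi_\theta(Y_i+s_i)$. They are $\delta$-accurate because $0\le(\ln\psi_\theta)'\le\delta/\theta$.

On these queries a rule acts as a *selector*: a randomized choice $\iota\in\{0,\dots,M\}$ based on $Y+s$. Its loads and its regret are
$$\mu_i(s)=\Pr(\iota=i)\quad(i\in[M]),\qquad R(s)=\mathbb E\bigl[\max_i d_i-d_\iota\bigr].$$

**Small Shifts.** We will show that a selector either has regret $\Omega(\Delta_\theta)$ or misses its target loads by $\Omega(\theta)$ under a random shift. The two losses balance at $\theta\approx\sqrt A$. A router with more optimizations can correct an imbalance using later traffic. We counter this with successively shorter windows near the end, each shifting its own class of queries.

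**Rare Boosts.** Against frequent optimization we use large, rare shifts. For an integer $m\ge1$ and $\zeta\in(0,1)$, set
$$N=\lceil m/\zeta\rceil,\qquad \theta=\ln(4N/\zeta^2).\tag{1}$$
To *$(m,\zeta)$-boost* a class of queries on an interval $W$ of positions, cut $W$ into $N$ epochs whose lengths differ by at most one. Independently for each epoch and each $i$, set $s_i=\theta$ with probability $\zeta/N$, and $s_i=0$ otherwise. A query of this class in $W$ is a *hit* if it is served by an LLM $i$ with $Y_i\ge\theta$.

### 2.2 Online Routing with Re-Optimized Weights

For weights $\gamma\in\mathbb R_{\ge0}^M$ and a temperature $T>0$, let $x^T(\gamma,\hat q)$ be the distribution on $\{0,\dots,M\}$ proportional to $\exp((\hat d_i-\gamma_i\hat g_i)/T)$. Option $0$ has exponent zero. Let $Z^T(\gamma,\hat q)$ be the normalizing sum, and put $\bar A=18\delta\ln(M+1)$.

> **Algorithm 1: Routing with Re-Optimized $\gamma$**
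>
> **Input:** a schedule $r\ge\theta_1\ge\dots\ge\theta_K\ge\bar A$ with $K\le r$.
>
> 1. Set $T_k=18\delta/\theta_k$, $\tau_k=e^{-\theta_k}$, $\lambda_1=1-\delta$ and $\lambda_{k+1}=(1-\tau_k)\lambda_k$. Set $\xi=\delta/r$ and $b^1_i=e^{-3\delta}-3\delta$ for all $i$.
> 2. Queue the set $P$ of the first $\lfloor\delta n\rfloor$ queries and store their estimates $\hat q_j$. Write $\operatorname{avg}$ for the average over $j\in P$.
> 3. For $k=1,\dots,K$:
>    - Compute $\gamma^k\in\arg\min_{\gamma\ge0}F_k(\gamma)$, where $F_k(\gamma)=\langle\gamma,b^k\rangle+\lambda_kT_k\operatorname{avg}\ln Z^{T_k}(\gamma,\hat q_j)$.
>    - Route each position $t\in I_k=((1-\lambda_k)n,(1-\lambda_{k+1})n]$ by an independent draw from $y_t=x^{T_k}(e^{2\delta}\gamma^k,\hat q_t)$.
>    - Set $\omega^k_i=\frac1n\sum_{t\in I_k}e^{-2\delta}\hat g_{it}y_{it}$ and $b^{k+1}_i=\max\{\xi,\ b^k_i-\omega^k_i+2\xi\}$.
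> 4. Queue all remaining queries.

Here $\lambda_k$ is the fraction of traffic still to come, and $b^k$ is a conservative record of the remaining budgets. Step 4 is part of the last rule, so the algorithm makes at most $r$ replacements.

**Reversible Phases.** At temperature $T_k$, drift multiplies each planned probability by at most $1/\tau_k$. A phase uses only a $\tau_k$ fraction of the remaining traffic, so it cannot exceed any entry of the plan. Subtracting what was routed from what was planned therefore leaves a valid plan for the rest. Higher temperatures permit longer phases, and they become affordable as the remaining traffic shrinks.

## 3 Theoretical Guarantees

Recall that $A=\delta\ln M$. Let $r_0=\lfloor\log_2\log_2(4/\min\{1,A\})\rfloor\ge1$, and define
$$\mathcal E_r=\begin{cases}\min\{1,\ A^{1-2^{-r}}\},& 1\le r\le r_0,\\[4pt] \min\Bigl\{1,\ \delta+\dfrac{A}{\ln(2+r-r_0)}\Bigr\},& r>r_0.\end{cases}$$

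**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $M\ge2$, $0<\delta\le1/8$ and $r\ge1$.*

*(a) If $n$ is sufficiently large in terms of $M,\delta,r$, then every $r$-optimization router has a uniform instance with scores in $[1/2,1]$ on which*
$$C_{opt}-\mathbb EC_{alg}\ge c\,\mathcal E_r\,n.$$
*The instance has $O(r)$ refreshes, and at most $r$ if $r\le r_0$.*

*(b) If $n\ge CMG^2r^2\delta^{-4}\ln(MGr/\delta)$, then Algorithm 1, with a schedule depending only on $M,\delta,r$, satisfies on every instance*
$$C_{opt}-\mathbb EC_{alg}\le C\,\mathcal E_r\,n.$$

Part (a) bounds the competitive ratio by $1-c\mathcal E_r$. Part (b) gives a ratio of $1-O(\mathcal E_r)$ when $C_{opt}=\Omega(n)$, the regime that [1] reports for its benchmarks.

The theorem also gives the cost of recovering the linear error term. A loss per query of at most $\Lambda\delta<c$ requires $r\ge M^{c/\Lambda}-2$, while $r=r_0+M$ suffices for a loss of $O(\delta)$. With too few optimizations, almost all of the value can be lost.

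**Theorem 2.** *For $M,\delta,r$ as above and sufficiently large $n$, every $r$-optimization router has a uniform instance with $C_{opt}\ge n/4$ and*
$$\frac{\mathbb EC_{alg}}{C_{opt}}\le17\exp\Bigl(-\frac{A}{\ln(8r)+3\sqrt A}\Bigr).$$

The lower bounds rest on three lemmas. The first says that low regret forces the aggregate loads to respond to a shift (proof in A.2).

**Lemma 3.** *There is an absolute constant $c_1>0$ such that, for every selector on $\theta$-queries and every shift $s$, the inequality $R(s)\le c_1\Delta_\theta$ implies $\sum_i\partial\mu_i(s)/\partial s_i\ge1/4$.*

A router may wait for a harmful refresh before re-optimizing, so a bound in expectation is not enough. The next lemma shows that almost every shift is harmful (proof in A.3).

**Lemma 4.** *Let $\theta\le1/64$ and let $s$ be uniform on $[0,\theta]^M$. For every selector, every $b\in\mathbb R^M$ and every $\kappa>0$,*
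$$\Pr\bigl(R(s)\le c_1\Delta_\theta\ \text{ and }\ \|\mu(s)-b\|_1\le\kappa\theta\bigr)\le2^{16}\kappa.$$

Under rare boosts, a rule that pursues high estimates sends its traffic to a few LLMs with little total budget (proof in A.4).

**Lemma 5.** *Consider a uniform instance with i.i.d. queries. Suppose one class has estimates determined by $Y+s$ and is $(m,\zeta)$-boosted on $W$. For every router there is a random variable $X\ge0$ with $\mathbb EX\le3\zeta n+m$ that bounds the number of hits whenever at most $m$ replacements occur inside $W$.*

For the upper bound, we first limit the effect of drift on one query (proof in A.5).

**Lemma 6.** *Let $\hat q,\hat q'$ be $\delta$-accurate estimates of the same query, and suppose $T\ln(M+1)\le1$. For every $\gamma\ge0$, we have $x^T(e^{2\delta}\gamma,\hat q')\le e^{18\delta/T}x^T(\gamma,\hat q)$ in every coordinate, including option $0$.*

We then reproduce the outcome of each phase on the observed set $P$ (proof in A.6). Let $v^k=\frac1n\sum_{t\in I_k}\langle d_t,y_t\rangle$ be the normalized score routed in phase $k$.

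**Lemma 7.** *Under the volume condition of Theorem 1(b), the following holds with probability at least $1-\delta$ over the arrival order. For each $k$ there are distributions $\tilde y_j$, $j\in P$, with $\tau_k\tilde y_j\le x^{T_k}(\gamma^k,\hat q_j)$ and*
$$v^k\ge\tau_k\lambda_k\operatorname{avg}\langle d_j,\tilde y_j\rangle-\xi,\qquad \omega^k_i\le\tau_k\lambda_k\operatorname{avg}\hat g_{ij}\tilde y_{ij}+\xi\quad\text{for all }i.$$

Using $\min F_k$ as a potential now bounds the loss of any schedule (proof in A.7).

**Lemma 8.** *Under the same volume condition, Algorithm 1 satisfies*
$$\frac{C_{opt}-\mathbb EC_{alg}}n\le O(\delta)+2\bar A\sum_{k=1}^K\frac{\lambda_k-\lambda_{k+1}}{\theta_k}+2\lambda_{K+1}.$$

Theorems 1 and 2 are derived from these lemmas in A.8 and A.9.

## 4 Limitations & Conclusion

**Scope of the Model.** Our lower bounds concern estimates that change during operation, so they do not contradict a guarantee for a fixed dataset. They do not apply to rules that consult the remaining budgets at every arrival. A provider could also avoid drift by continuing to search an old snapshot of $D$, provided that the snapshot already covers the later queries.

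The results are worst-case statements. We have not optimized the constants or the volume requirement, and we report no experiments.

**Conclusion.** When estimates can drift within their stated accuracy, one-time optimization has an optimal loss of order $\min\{1,\sqrt{\delta\ln M}\}$. For small $\delta\ln M$, a doubly logarithmic number of optimizations removes the square root. Removing the factor $\ln M$ takes a number polynomial in $M$.

## References

[1] F. Wu and S. Silwal. Efficient training-free online routing for high-volume multi-LLM serving. NeurIPS 2025. arXiv:2509.02718.

[2] N. Devanur and T. Hayes. The Adwords problem: online keyword matching with budgeted bidders under random permutations. EC 2009.

[3] S. Agrawal, Z. Wang and Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 2014.

[4] J. Jiang, X. Li and J. Zhang. Online stochastic optimization with Wasserstein based non-stationarity. arXiv:2012.06961.

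[5] C. H. Lee and P. Wong. Drift-aware LLM routing with sparse contexts and shared budgets. arXiv:2609.00662.

[6] A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. NeurIPS 2020. arXiv:2010.11450.

[7] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[8] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.

[9] S. Agrawal, M. Zadimoghaddam and V. Mirrokni. Proportional allocation: simple, distributed, and diverse matching with high entropy. ICML 2018.

[10] S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 2012.

[11] P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 2020.

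[12] G. Li, Z. Wang and J. Zhang. Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

[13] R. Ghuge, S. Singla and Y. Wang. Single-sample and robust online resource allocation. arXiv:2505.02963.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

## Appendix A. Theoretical Proofs

Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. In the proofs, $o(\cdot)$ refers to $n\to\infty$ with $M,\delta,r$ fixed, uniformly over routers.

We use Hoeffding's inequality [14]. A sum of $p$ terms, each in an interval of length $w$, deviates from its mean by more than $z$ with probability at most $2e^{-2z^2/(pw^2)}$. This holds for independent terms and for sampling without replacement.

### A.1 Discussion of the Assumptions

**The hard inputs arrive in random order.** We draw hidden parameters and shifts, and then draw the queries i.i.d. Conditional on the parameters, the shifts and the multiset of queries, the order is uniform. Each estimate then depends only on the query and its position. A bound on the average over this experiment therefore holds for some fixed instance.

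**The refreshes are ordinary insertions.** Embed the queries on a line at spacing $4\eta$, where $\eta$ is the radius in Assumption 1 of [1]. Initially and at each refresh, insert next to each query as many records as the search retrieves. Give them the desired estimates as their features. Place them within $\eta/2$ of the query and closer to it than all earlier records.

Exact nearest neighbor averaging then returns the desired estimates. In all our constructions, features within one cluster differ by a factor of at most $e^\delta$, and different clusters are more than $\eta$ apart. The similarity and neighbor conditions of [1] thus hold at all times.

### A.2 Proof of Lemma 3

Let $\phi=\sigma'$ and $\chi=2\sigma-1$. Then $\phi'=-\chi\phi$ and $\phi''=(\chi^2-2\phi)\phi$, so $|\phi'|\le\phi$ and $|\phi''|\le\phi$. If $f_i(y)$ is the probability of choosing $i$ on input $y$, then
$$\mu_i(s)=\int f_i(y)\prod_l\phi(y_l-s_l)\,dy.$$
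Write $\partial_i=\partial/\partial s_i$. Differentiating under the integral gives
$$\partial_i\mu_i=\mathbb E[\chi(Y_i)\mathbf 1\{\iota=i\}],\qquad|\partial_i\mu_i|\le\mu_i,\qquad|\partial_i^2\mu_i|\le\mu_i.\tag{2}$$

Let $Y^*=\max_iY_i$. Since $(1+z/M)^M$ increases with $M$,
$$\Pr(Y^*-\ln(M/2)\le y)=(1+2e^{-y}/M)^{-M}\le\sigma(y)^2.$$
So $Y^*-\ln(M/2)$ stochastically dominates $\max\{Y_1,Y_2\}$. Each $\chi(Y_i)$ is uniform on $[-1,1]$, which gives $\mathbb E\chi(\max\{Y_1,Y_2\})=1/3$. The function $\chi$ is increasing and $\frac12$-Lipschitz, and $L/10\le\ln(M/2)+(\ln2)/10$. Hence
$$\mathbb E\chi(Y^*-L/10)\ge\tfrac13-\tfrac{\ln2}{20}>0.298.$$

Call the choice a *miss* if $\iota=0$ or $Y_\iota<Y^*-L/10$. When $|Y^*|\le8L$, a miss has regret at least $c'\Delta_\theta$, where
$$c'=\tfrac12\min_{|z|\le8}\bigl(\sigma(z)-\sigma(z-0.1)\bigr)>0.$$
Also $\Pr(|Y^*|>8L)\le M^{-7}+M^{-8}<0.012$.

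Set $c_1=c'/100$. If $R(s)\le c_1\Delta_\theta$, Markov's inequality gives $\Pr(\text{miss})\le0.022$. By (2) and $|\chi|\le1$,
$$\sum_i\partial_i\mu_i\ge0.298-2(0.022)>\tfrac14.\qquad\blacksquare$$

### A.3 Proof of Lemma 4

Let $\mathcal G$ be the event in the lemma. We may assume that $\kappa\le2^{-16}$ and that $\mathcal G$ is nonempty. Then $\|b\|_1\le2$.

Call $i$ *sensitive* at $s$ if $\partial_i\mu_i>\mu_i/16$, and *balanced* if $|\mu_i-b_i|\le16\kappa\theta\mu_i$. Let $J(s)$ be the set of indices with both properties.

Take $s\in\mathcal G$. Indices that are not sensitive contribute at most $1/16$ to $\sum_i\partial_i\mu_i$. Indices that are not balanced have total load at most $1/16$. Lemma 3 and (2) therefore give $\sum_{i\in J(s)}\mu_i\ge1/8$. Balanced indices have $b_i\ge\mu_i/2$, so
$$\sum_{i\in J(s)}|b_i|\ge1/16\qquad\text{for }s\in\mathcal G.\tag{3}$$

Now fix $i$ and all coordinates of $s$ except $s_i$. Suppose $i\in J(s)$ for some $s_i\in[0,\theta]$. Then $b_i>0$, and $\mu_i$ is positive everywhere because $\phi$ is. By (2), $|\partial_i^2\ln\mu_i|\le2$. Throughout the segment we thus have
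$$\partial_i\ln\mu_i\ge\tfrac1{16}-2\theta\ge\tfrac1{32}.$$
Balance confines $\ln\mu_i$ to an interval of length $\ln\frac{1+16\kappa\theta}{1-16\kappa\theta}\le48\kappa\theta$. It therefore confines $s_i$ to an interval of length at most $1536\kappa\theta$.

It follows that $\Pr(i\in J(s))\le1536\kappa$. By (3) and Markov's inequality, $\Pr(\mathcal G)\le16\cdot2\cdot1536\kappa\le2^{16}\kappa$. $\blacksquare$

### A.4 Proof of Lemma 5

Here and in A.8, we attach an independent random seed to each position. This defines the choice that any rule would make there, whether or not that rule is in force.

Let $\pi=\zeta/N$. For $y\ge0$ we have $e^{-y}/4\le\phi(y)\le e^{-y}$. Hence $\phi(y)\le4e^{-\theta}\phi(y-\theta)$ for $y\ge\theta$. For a selector chosen independently of the current epoch's shift,
$$\Pr(\iota=i,\ Y_i\ge\theta\mid s_i=0)\le4e^{-\theta}\Pr(\iota=i\mid s_i=\theta)\le\frac{4e^{-\theta}}\pi\Pr(\iota=i).$$
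Summing over $i$ and using (1) gives
$$\Pr(\iota\ne0,\ s_\iota=0,\ Y_\iota\ge\theta)\le\zeta.\tag{4}$$

Let $X$ be the sum of three quantities.

- The first is $m(n/N+1)\le\zeta n+m$. If at most $m$ replacements occur in $W$, it bounds the number of queries in epochs containing a replacement.
- The second is the total capacity, in queries, of all LLMs that are ever boosted. Its expectation is at most $N\pi n=\zeta n$.
- The third counts queries of the class that the rule in force at the start of their epoch would send to an LLM with $s_i=0$ and $Y_i\ge\theta$. That rule is independent of the epoch's shift, so (4) bounds the expectation by $\zeta n$.

When at most $m$ replacements occur, every hit is covered by one of the three. $\blacksquare$

### A.5 Proof of Lemma 6

Let $H$ denote Shannon entropy. We use the Gibbs variational identity
$$T\ln\sum_ie^{u_i/T}=\max_x\{\langle u,x\rangle+TH(x)\},\tag{5}$$
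where the maximum is over distributions and is attained by the softmax.

Put $u_i=\hat d_i-\gamma_i\hat g_i$ and $u'_i=\hat d'_i-e^{2\delta}\gamma_i\hat g'_i$. Let $x,x'$ be the corresponding softmax distributions and $Z,Z'$ their normalizing sums. Accuracy gives $|\hat d_i-\hat d_i'|\le2\delta$ and $\hat g_i\le e^{2\delta}\hat g_i'\le(1+7\delta)\hat g_i$. Therefore
$$-2\delta\le u_i-u_i'\le2\delta+7\delta\gamma_i\hat g_i.$$

Since $Z\ge1$, identity (5) gives $\langle u,x\rangle\ge-T\ln(M+1)\ge-1$. Hence $\sum_ix_i\gamma_i\hat g_i\le2$. By Jensen's inequality,
$$Z'/Z=\sum_ix_ie^{(u_i'-u_i)/T}\ge e^{-16\delta/T}.$$
Thus $x_i'/x_i=e^{(u_i'-u_i)/T}Z/Z'\le e^{18\delta/T}$. $\blacksquare$

### A.6 Proof of Lemma 7

We have $b_i^k\ge\xi$ and $T_k\ln(M+1)=\bar A/\theta_k\le1$. Hence $\xi\|\gamma^k\|_1\le F_k(\gamma^k)\le F_k(0)\le2$, and so $\gamma^k\in[0,2/\xi]^M$.

For a query $j$, define the compact set
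$$\mathcal K_j(k,\gamma)=\Bigl\{\bigl(\langle d_j,y\rangle,(e^{-2\delta}\hat g_i'y_i)_{i\in[M]}\bigr):\ \hat q'\text{ is }\delta\text{-accurate for }j,\ y=x^{T_k}(e^{2\delta}\gamma,\hat q')\Bigr\}.$$
It lies in $[0,G]^{M+1}$ and depends on $j$ only through its true features. For $\|w\|_1=1$, let $h_j(k,\gamma,w)=\max_{z\in\mathcal K_j(k,\gamma)}\langle w,z\rangle$. Let $\bar h$ be the average of $h_j$ over $Q$.

The function $h_j$ is $G$-Lipschitz in $w$ for the $\ell_1$ norm. Softmax is $(2/T_k)$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $h_j$ is $(3G^2/T_k)$-Lipschitz in $\gamma$ for the $\ell_\infty$ norm. Since $1/T_k\le r/\delta$, a grid of $(MGr/\delta)^{O(M)}$ triples $(k,\gamma,w)$ approximates all these functions on the bounded parameter range to within $\delta\xi/16$.

For one grid point and one fixed interval $I$ of positions, Hoeffding's inequality gives
$$\Pr\Bigl(\Bigl|\sum_{t\in I}h_t-|I|\bar h\Bigr|>\frac{\delta\xi n}8\Bigr)\le2\exp\Bigl(-\frac{\delta^2\xi^2n}{128G^2}\Bigr).$$
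Take a union bound over the grid and the intervals $P,I_1,\dots,I_K$. By the volume condition, with probability at least $1-\delta$ all deviations are at most $\delta\xi n/4$, on and off the grid.

We also have $|P|\ge\delta n/2$, $\bigl||I_k|-\tau_k\lambda_kn\bigr|\le1$ and $G/n\le\xi/4$. On this event, for every $k$ and $w$,
$$\langle w,(v^k,\omega^k)\rangle\le\frac1n\sum_{t\in I_k}h_t(k,\gamma^k,w)\le\tau_k\lambda_k\operatorname{avg}h_j(k,\gamma^k,w)+\xi.$$
By the separating hyperplane theorem, $(v^k,\omega^k)$ is within $\ell_\infty$ distance $\xi$ of a point of the convex set $\tau_k\lambda_k\operatorname{avg}\operatorname{conv}\mathcal K_j(k,\gamma^k)$.

Such a point is given by a mixture of estimates $\hat q'$ for each $j\in P$. Let $\tilde y_j$ be the mean of $y$ under that mixture. The score inequality is immediate. The cost inequality follows from $e^{-2\delta}\hat g_i'\le\hat g_{ij}$. Finally, Lemma 6 gives $\tau_k\tilde y_j\le x^{T_k}(\gamma^k,\hat q_j)$. $\blacksquare$

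### A.7 Proof of Lemma 8

Set $T_{K+1}=T_K$ and $\Psi_k=\min_{\gamma\ge0}F_k(\gamma)$ for $k\le K+1$. Call a family of distributions $(x_j)_{j\in P}$ *$k$-feasible* if $\lambda_k\operatorname{avg}\hat g_{ij}x_{ij}\le b_i^k$ for all $i$. By (5), every such family satisfies
$$\Psi_k\ge\lambda_k\operatorname{avg}\bigl[\langle\hat d_j,x_j\rangle+T_kH(x_j)\bigr].\tag{6}$$
The optimality conditions for $\gamma^k$ say that $x_j=x^{T_k}(\gamma^k,\hat q_j)$ is $k$-feasible, with a tight constraint wherever $\gamma_i^k>0$. This family therefore attains equality in (6).

**Initial potential.** Let $x^*$ be an optimal offline assignment. By Hoeffding's inequality, with probability at least $1-\delta$,
$$\operatorname{avg}\langle d_j,x_j^*\rangle\ge C_{opt}/n-\delta,\qquad\operatorname{avg}g_{ij}x^*_{ij}\le1+\delta\quad\text{for all }i.$$
Scale $x^*$ by $e^{-2\delta}(e^{-3\delta}-3\delta)=1-O(\delta)$ and put the remaining mass on option $0$. The result is $1$-feasible, so $\Psi_1\ge C_{opt}/n-O(\delta)$. From now on, fix an order for which this event and the event of Lemma 7 both hold.

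**One phase.** Let $x_j=x^{T_k}(\gamma^k,\hat q_j)$. By Lemma 7,
$$x_j'=\frac{x_j-\tau_k\tilde y_j}{1-\tau_k}$$
is a distribution, and
$$0\le\lambda_{k+1}\operatorname{avg}\hat g_{ij}x_{ij}'\le b_i^k-\omega_i^k+\xi.$$
Consequently $b_i^{k+1}=b_i^k-\omega_i^k+2\xi$, and $x'$ is $(k+1)$-feasible.

The entropy of a mixture is at most the mean entropy of its components plus the entropy of the mixing weights. The weights $(\tau_k,1-\tau_k)$ have entropy at most $\tau_k(\theta_k+1)$. Hence
$$(1-\tau_k)H(x_j')\ge H(x_j)-\tau_k\bigl(\ln(M+1)+\theta_k+1\bigr).$$
Apply (6) to $x'$, using $T_{k+1}\ge T_k$, $\hat d_{ij}\le d_{ij}+\delta$ and $\ln(M+1)\ge1$. This gives
$$v^k+\Psi_{k+1}\ge\Psi_k-\xi-\tau_k\lambda_k\bigl(19\delta+2\bar A/\theta_k\bigr).$$
Sum over $k$. We have $\tau_k\lambda_k=\lambda_k-\lambda_{k+1}$, $K\xi\le\delta$ and $\Psi_{K+1}\le F_{K+1}(0)\le2\lambda_{K+1}$. So $C_{opt}/n-\sum_kv^k$ obeys the bound in the lemma.

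**Actual service.** The recursion for $b^k$ gives $\sum_k\omega_i^k\le b_i^1+2\delta=e^{-3\delta}-\delta$. Since $g\le e^\delta\hat g$, the expected true cost routed to LLM $i$ is at most
$$ne^{3\delta}\sum_k\omega_i^k\le(1-\delta)n.$$
Given the order, all $y_t$ are fixed and the draws are independent. By Hoeffding's inequality, no budget is exceeded with probability at least $1-\delta$. The conditional expectation of $C_{alg}/n$ is thus at least $\sum_kv^k-\delta$. The excluded orders have probability at most $2\delta$. $\blacksquare$

### A.8 Proof of Theorem 1

#### Part (a)

We measure budgets in queries, so each is $n/M$ and their sum is $n$. The symbols $\lambda_k$ and $\theta_k$ are defined afresh in this part.

The *shortfall* of a run is the sum over all queries of the best available score minus the score obtained. Every term is nonnegative, and an unserved query contributes at least $1/2$. For each distribution below, one can send every query to a best LLM so that each LLM receives $n/M$ queries in expectation. The expected overflow of that assignment is $O(\sqrt{Mn})$. Therefore
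$$\mathbb E[C_{opt}-C_{alg}]\ge\mathbb E[\text{shortfall}]-o(n).\tag{7}$$

**The term $\delta$.** Give each query score $1$ on a uniformly random LLM and score $e^{-\delta}$ on the others. Let all estimated scores be $e^{-\delta}$. Every router has expected shortfall at least $(1-1/M)(1-e^{-\delta})n\ge\delta n/4$.

If $r>r_0$, put $m=r-r_0$ and $\zeta=10^{-4}$, and let $\theta_*$ be given by (1). Then $1\le\theta_*=\Theta(\ln(2+m))$. If $\theta_*>L/2$, then $\mathcal E_r=O(\delta)$ and we are done. So for $r>r_0$ we may assume $\theta_*\le L/2$, and it remains to prove a loss of $\Omega(\Delta_{\theta_*})$ per query. For $r\le r_0$, put $\theta_*=1$.

**Parameters.** Let $\ell=\min\{r,r_0\}$, $A_1=\min\{1,A\}$ and $a=(A_1/4)^{2^{-\ell}}$. The definition of $r_0$ gives $a\le1/2$. Set $\lambda_1=1/4$ and, for $1\le k\le\ell$,
$$w_k=\frac{2^{-k}}{20},\quad\kappa_k=2^{-k-18},\quad\theta_k=\min\Bigl\{\frac1{64},\frac{32\,a^{2^{k-1}}}{w_k\kappa_k}\Bigr\},\quad\lambda_{k+1}=\frac{w_k\kappa_k\theta_k}4\lambda_k.$$
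Since $a\le1/2$,
$$\frac{\lambda_{k+1}}{\lambda_k}\ge8a^{2^{k-1}}\min\Bigl\{1,\frac{2^{2^{k-1}}w_k\kappa_k}{2048}\Bigr\}.$$
The minimum depends only on $k$ and equals $1$ for all large $k$. Hence $\lambda_k=\Omega(8^ka^{2^{k-1}-1})$ for $k\le\ell+1$.

As $a^{2^\ell-1}=A_1/(4a)$, both $\lambda_{k+1}$ and $w_k\lambda_k$ are $\Omega(A_1/a)$. As $w_k^2\kappa_k=\Theta(8^{-k})$, we also have $w_k\lambda_k/\theta_k=\Omega(1/a)$. Together these give
$$\min\{\lambda_{k+1},\ w_k\lambda_k\Delta_{\theta_k}\}=\Omega(A_1/a)=\Omega\bigl(A_1^{1-2^{-\ell}}\bigr)\qquad(1\le k\le\ell).\tag{8}$$

**The distribution.** Let $S$ be $\{1,\dots,\lfloor M/2\rfloor\}$ or its complement, each with probability $1/2$. Put $\rho=|S|/M\in[1/3,2/3]$. Each query independently has one of the following types.

| Type | Probability | Scores |
|---|---|---|
| selective | $0.9\rho$ | $1$ on $S$, and $1/2$ elsewhere |
| flexible | $0.9(1-\rho)$ | $1$ everywhere |
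| class $k\in[\ell]$ | $w_k$ | a $\theta_k$-query |
| class $*$ | $0.1-\sum_kw_k\ge1/20$ | a $\theta_*$-query |

Spread selective queries uniformly over $S$ and flexible queries over its complement, and send the others to their best LLM. This equalizes the expected loads, so (7) applies.

Define the windows
$$W_0=(0,n/2],\qquad W_*=(n/2,3n/4],\qquad W_k=\bigl((1-\lambda_k)n,(1-\lambda_{k+1})n\bigr]\quad(1\le k\le\ell).$$
All estimates are initially exact. From the start of $W_k$ onward, class $k$ has an independent uniform shift $s^k\in[0,\theta_k]^M$. If $r>r_0$, class $*$ is $(m,\zeta)$-boosted on $W_*$ and keeps its last shift afterward. The number of refreshes is as claimed.

The *frozen rule* of a window is the rule in force at its first arrival. For each window we give an event that forces a large shortfall unless the router spends replacements inside it.

**Window $W_0$.** Its frozen rule is independent of $S$. With probability at least $1/2$ over $S$, it sends a flexible query to $[M]\setminus S$ with probability at most $1/2$, averaged over the positions in $W_0$.

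By concentration, the following event $E_0$ has probability at least $1/2-o(1)$. The frozen rule would queue or send to $S$ at least $0.075n-o(n)$ flexible queries of $W_0$, and the whole input has at least $0.9\rho n-o(n)$ selective queries.

Suppose $E_0$ holds and $W_0$ contains no replacement. Each of these queries loses at least $1/2$ unless it is served in $S$, whose capacity is $\rho n$. For large $n$, the shortfall is at least
$$\tfrac12(0.075-0.1\rho)n-o(n)\ge n/300.$$

**Window $W_k$, $1\le k\le\ell$.** Condition on $S$, the earlier shifts, the history before $W_k$ and its frozen rule. Let $B'$ be the vector of remaining budgets. Let $V_i$ count the queries of $W_k$ that the frozen rule would send to LLM $i$.

Averaged over positions, this rule is a selector on class $k$, and
$$\mathbb E[V\mid s^k]=V^0+w_k|W_k|\,\mu(s^k),$$
where $V^0$ comes from the other types and does not depend on $s^k$. Apply Lemma 4 with $b=(B'-V^0)/(w_k|W_k|)$ and $\kappa=\kappa_k$.

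Given $s^k$, the frozen choices are independent, so their counts and regrets concentrate. Also $|W_k|\ge\lambda_kn/2$. There is thus an event $E_k$, of probability at least $1-2^{-k-2}-o(1)$, on which one of the following holds:

1. The frozen choices on class $k$ have total regret at least $\frac12c_1w_k\lambda_k\Delta_{\theta_k}n-o(n)$.
2. $\|V-B'\|_1\ge2\lambda_{k+1}n-o(n)$.

Suppose $W_k$ contains no replacement. Let $U$ be the number of unserved queries in the whole run. It equals the total budget left at the end. Overflow within the window gives
$$U\ge\sum_i(V_i-B_i')^+.$$
At most $\lambda_{k+1}n+1$ queries arrive after the window, so also
$$U\ge\sum_i(B_i'-V_i)^+-\lambda_{k+1}n-1.$$
In case 2, adding the two inequalities gives $2U\ge\lambda_{k+1}n-o(n)$, and the shortfall is at least $U/2$. By (8), in either case the shortfall is $\Omega(A_1^{1-2^{-\ell}}n)$.

**Window $W_*$, when $r>r_0$.** We have $\Pr(Y^*\ge L)=1-(1+1/M)^{-M}\ge5/9$. Let $E_*$ be the event that at least $n/160$ class-$*$ queries in $W_*$ have $Y^*\ge L$, and that $X\le n/320$ in Lemma 5. By concentration and Markov's inequality, it fails with probability at most $960\zeta+o(1)<0.1$.

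Suppose $E_*$ holds and $W_*$ contains at most $m$ replacements. At least $n/320$ of these queries are not hits. Since $\theta_*\le L/2$, each loses at least $\frac12\Delta_{\theta_*}(\sigma(1)-\sigma(\frac12))$. The shortfall is $\Omega(\Delta_{\theta_*}n)$.

**Combining the windows.** All the events hold together with probability at least $\frac12-\frac14-0.1-o(1)\ge\frac18$.

If $r\le r_0$, one of the $r+1$ windows $W_0,\dots,W_\ell$ contains no replacement. On these events the shortfall is $\Omega(A_1^{1-2^{-r}}n)=\Omega(\mathcal E_rn)$.

If $r>r_0$, either one of those windows contains no replacement, or $W_*$ contains at most $m$. Since $A_1^{1-2^{-\ell}}\ge A_1\ge\Delta_{\theta_*}$, the shortfall is $\Omega(\Delta_{\theta_*}n)$ in both cases.

Equation (7) and A.1 now yield a fixed instance with the claimed loss.

#### Part (b)

Note that $A\le\bar A\le29A$ and $\delta=O(\mathcal E_r)$. We choose schedules for Lemma 8. When $\mathcal E_r=\Omega(1)$, the empty schedule, which queues everything, suffices.

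**Squaring schedule.** Suppose $\bar A\le1/4$. For a length $\ell\ge1$, put $a=\bar A^{2^{-\ell}}$ and $\theta_k=\frac12a^{2^{k-1}}$. This sequence decreases and ends at $\frac12\sqrt{\bar A}\ge\bar A$. Since $\lambda_{k+1}\le\theta_k\lambda_k$,
$$\lambda_k\le\lambda_12^{1-k}a^{2^{k-1}-1},\qquad\sum_k\frac{\lambda_k}{\theta_k}\le\frac{4\lambda_1}a,\qquad\lambda_{\ell+1}\le\frac{\lambda_1\bar A}a.$$
The last two terms in Lemma 8 therefore total at most
$$10\,\lambda_1\bar A^{1-2^{-\ell}}.\tag{9}$$

**Case $r\le r_0$.** If $\bar A\le1/4$, use (9) with $\ell=r$. Otherwise $\mathcal E_r=\Omega(1)$.

**Case $r>r_0$.** Put $m=r-r_0$ and $\vartheta=\frac12\ln(2+m)\in(\frac12,r]$. If $\bar A>\vartheta$, then $\mathcal E_r=\Omega(1)$. Otherwise begin with $m$ phases having $\theta_k=\vartheta$. They contribute at most $2\bar A/\vartheta$ to the bound and leave
$$\lambda_{m+1}\le\exp\bigl(-m/\sqrt{2+m}\bigr)=O(1/\vartheta).$$

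If $\bar A>1/4$, stop there, since $2\lambda_{m+1}=O(\bar A/\vartheta)$. If $\bar A\le1/4$, append the squaring schedule of length $r_0$. Because $2^{r_0}\ge\frac12\log_2(4/A)$, we have $\bar A^{-2^{-r_0}}\le4$. Bound (9), with $\lambda_{m+1}$ in place of $\lambda_1$, is then $O(\bar A/\vartheta)$.

In both cases the loss per query is $O(\delta+A/\vartheta)$. It is also at most $1$, so it is $O(\mathcal E_r)$. $\blacksquare$

### A.9 Proof of Theorem 2

Take $m=r$ and $\zeta=e^{-\sqrt A}$ in (1). Then $N\le2r/\zeta$, so $\theta\le\ln(8r)+3\sqrt A$. Put
$$\varepsilon=\exp\bigl(-A/(\ln(8r)+3\sqrt A)\bigr)\ge\zeta.$$
Give every query the scores $\sigma(\delta(Y_i-L)/\theta)$, and obtain its estimates by replacing $Y_i$ with $Y_i+s_i$. They are $\delta$-accurate because $0\le(\ln\sigma)'\le1$. Apply $(r,\zeta)$-boosting to the whole input.

A hit scores at most $1$, and any other query scores at most $e^{\delta-A/\theta}\le e^{1/8}\varepsilon$. For large $n$, Lemma 5 gives
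$$\mathbb EC_{alg}\le3\zeta n+r+e^{1/8}\varepsilon n\le4.2\,\varepsilon n.$$

With probability at least $5/9$, a query has $Y^*\ge L$ and hence a best score of at least $1/2$. Given this, its best LLM is uniform. So $C_{opt}\ge n/4$ with probability $1-o(1)$. By A.1, some fixed instance has $C_{opt}\ge n/4$ and $\mathbb EC_{alg}\le4.25\,\varepsilon n\le17\varepsilon\,C_{opt}$. $\blacksquare$

## Appendix B. Extended Related Work

**Allocation with Inaccurate Inputs.** Jiang, Li and Zhang [4] measure prior error in Wasserstein distance and obtain regret linear in that error with per-arrival updates. Their negative result for static policies is the closest qualitative precedent for Theorem 1(a). Lee and Wong [5] treat drifting LLM routing with per-query price updates and a paced benchmark. Ghuge, Singla and Wang [13] obtain robustness with prices that respond to consumption. We instead limit how often the rule changes, allow rules that hedge against a known $\delta$, and determine the joint dependence on $\delta$, $M$ and $r$.

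**Smooth Selection.** Lemma 6 adapts the stability of the exponential mechanism [7] to multiplicative cost errors and unbounded prices. Entropy-regularized allocation with one weight per resource appears in [9].

Epasto et al. [6] prove that a choice among $M$ options with expected additive error $\varepsilon$ has $(\ell_\infty,\ell_1)$-Lipschitz constant $\Omega(\log M/\varepsilon)$. This suggests our rate for $r=1$ but does not imply it. Budgets depend on averages over a workload, where changes on individual queries may cancel. Lemmas 3 and 4 control these averages. The differentiation step in Lemma 3 is a Stein-type identity, in the spirit of fingerprinting lower bounds for private selection [8].

**Infrequent Re-Solving.** Schedules that concentrate re-solves near the end of the horizon, and exponents of the form $2^{-r}$, are known in revenue management and online linear programming [10, 11, 12]. Our squaring schedule follows that pattern. Those works correct sampling fluctuations, whose effect per query vanishes as the volume grows. The loss studied here persists at arbitrarily large volume, and each phase length must be chosen together with its temperature.
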